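# On the Minimization of a Quasiconvex Function over a Set of Bounded Turning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Enkhbat and Ibaraki characterized the global minimizers of a coercive, continuously differentiable quasiconvex function over an arbitrary set, under a hypothesis that excludes feasible critical points. We ask when this hypothesis can be dropped for all closed feasible sets of bounded turning, a class that includes fractals such as the von Koch curve. In the plane, for gradients with modulus of continuity $(\log 1/r)^{-p}$, it can be dropped if and only if $p\ge1$. The positive half follows from a constancy theorem: a planar quasiconvex function of this regularity is constant on every arc of bounded turning that consists of critical points. In dimension three and higher we give counterexamples with Hölder continuous gradients.

## 1 Introduction

We study the problem

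$$f(x)\longrightarrow\min,\quad x\in D,\tag{1.1}$$

where $f:R^n\to R$ is quasiconvex and continuously differentiable, and $D$ need not be convex. Put $E_c(f)=\{x\mid f(x)=c\}$ and $L_c(f)=\{x\mid f(x)\le c\}$. Extending a result of Dietrich [3] on convex functions, Enkhbat and Ibaraki [4, Theorem 3.1] showed that every solution $z$ satisfies

$$\langle f'(x),x-y\rangle\ge0\quad\text{for all }y\in E_{f(z)}(f),\ x\in D.\tag{1.2}$$

They proved that (1.2) is also sufficient if $f$ is coercive, that is, $f(x)\to+\infty$ as $\|x\|\to\infty$, and

$$f'(x+\alpha f'(x))\ne0\quad\text{for all }x\in D,\ \alpha\ge0.\tag{1.3}$$

Hypothesis (1.3) forbids feasible critical points, although nonoptimal critical points are what separates quasiconvex from pseudoconvex functions. We ask how far it can be removed. Some restriction on $D$ is needed, as $f(x)=\|x\|^2$ and $D=\{0,z\}$ show.

For connected $D$, the question leads to Whitney's phenomenon [14]: a $C^1$ function can be nonconstant on an arc of critical points. By Lemma 2.1 below, (1.3) is superfluous for connected $D$ whenever the values of $f$ at its feasible critical points form a null set. This is so if $f\in C^{n-1,1}$, by Morse [8] and Bates [1]. In the plane it suffices that the second derivatives be measures [2]. It also suffices that $f'$ be $\alpha$-Hölder and that $D$ have zero $(1+\alpha)$-dimensional measure, by Norton [9].

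These results do not use quasiconvexity, and for general functions some link between smoothness and dimension is unavoidable. Indeed, Norton [10] showed that every arc of bounded turning with Hausdorff dimension greater than one consists of critical points of a function that is nonconstant on it and has a Hölder continuous gradient. This is the earlier work closest to ours.

We show that planar quasiconvex functions behave differently.

* On closed planar sets of bounded turning, (1.3) can be dropped as soon as $f'$ has modulus of continuity $1/\log(1/r)$, whatever the dimension of the set (Theorems 2.1 and 2.2).
* This fails for the modulus $(\log1/r)^{-p}$ with any $p<1$ (Theorem 3.1).
* It also fails, even with a Hölder continuous gradient, for general planar arcs and for arcs of bounded turning in $R^n$, $n\ge3$ (Theorem 3.2).

Several tools come from earlier work. The use of the perimeter of sublevel sets goes back to Manselli and Pucci [7]. Hrušák et al. [5] showed that a graph of bounded turning has dimension one, although the function may be almost nowhere differentiable. Our Lemma 2.2 and Section 3.3 are related to these two facts, with curved level lines in place of parallel ones. We also use Richberg's smoothing method [11] and a snowflake of the kind studied by Rohde [12].

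Section 2 proves the positive results, and Section 3 constructs the examples.

## 2 MINIMIZATION OVER A PLANAR SET OF BOUNDED TURNING

### 2.1 Definitions and Basic Properties

An arc is the image of a continuous injective map $\gamma$ on $[0,1]$. Lebesgue measure on the line is denoted by $|\cdot|$. The constant $C$ may change from line to line.

**Definition 2.1** A set $D$ is of *bounded turning* if there is $K\ge1$ such that any $x,y\in D$ lie in a compact connected subset of $D$ of diameter at most $K\|x-y\|$.

For an arc this means that $\operatorname{diam}\gamma([s,t])\le K\|\gamma(s)-\gamma(t)\|$. We use the following theorem of Tukia [13] and Mackay [6]: *any two distinct points of a closed set $D\subset R^n$ of bounded turning are joined in $D$ by an arc of bounded turning.*

**Definition 2.2** Let $\omega(r)=1/\log(e+1/r)$ and $\omega(0)=0$. For $p>0$, a differentiable function $f$ is of class $C^1_p$ if on every bounded set

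$$\|f'(x)-f'(y)\|\le C\,\omega(\|x-y\|)^p.$$

A function with a locally Hölder continuous gradient belongs to every class $C^1_p$.

**Lemma 2.1** Let $f$ be differentiable, quasiconvex and coercive. A point $z\in D$ satisfies (1.2) if and only if $f'(x)=0$ for every $x\in D$ with $f(x)<f(z)$.

**Proof.** *Necessity.* Suppose that $x\in D$, $f(x)<f(z)$ and $f'(x)\ne0$. By coercivity, $y=x+\alpha f'(x)$ lies in $E_{f(z)}(f)$ for some $\alpha>0$. Then $\langle f'(x),x-y\rangle<0$.

*Sufficiency.* If $f(x)\ge f(z)=f(y)$, then $f\le f(x)$ on the segment $[x,y]$, so $\langle f'(x),y-x\rangle\le0$. At all other points of $D$ the gradient vanishes. ■

### 2.2 Constancy Theorem and Global Minimality Condition

**Theorem 2.1** Let $f:R^2\to R$ be quasiconvex and of class $C^1_1$. If $f'=0$ on an arc of bounded turning, then $f$ is constant on that arc.

**Theorem 2.2** Let $f:R^2\to R$ be quasiconvex, coercive and of class $C^1_p$ with $p\ge1$. Let $D\subset R^2$ be closed and of bounded turning. Then $z\in D$ solves (1.1) if and only if (1.2) holds.

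**Example 2.1** Let $D$ be the von Koch curve. Its natural parameter extends to a function whose gradient vanishes on $D$ and is Hölder continuous with exponent $\log4/\log3-1$; see [10]. By Theorem 2.1, a quasiconvex function whose gradient vanishes on $D$ is constant on $D$, however small the Hölder exponent of its gradient.

### 2.3 A Preliminary Result on Ordered Planar Sets

In our application of the next lemma, $x(c)$ is a critical point at level $c$, and $u(c)$ is a normal to $L_c(f)$ there.

**Lemma 2.2** Let $V\subset R$ be compact, and let $x,u:V\to R^2$ be continuous with $\|u\|=1$. Suppose that the following hold on $V$, with $K\ge1$.

(i) $\|x(b')-x(a')\|\le K\|x(b)-x(a)\|$ for $a\le a'\le b'\le b$.

(ii) $\langle u(b),x(b)-x(a)\rangle\ge0$ for $a\le b$.

(iii) $|b-a|\le C\ell\,\omega(\ell)$, where $\ell=\|x(b)-x(a)\|$.

(iv) $\sum_{k\ge1}\Omega_c(2^{-k})<\infty$ for every $c\in V$, where

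$$\Omega_c(\delta)=\sup\{\|u(c')-u(c)\|\mid c'\in V,\ \|x(c')-x(c)\|\le\delta\}.$$

Then $|V|=0$.

**Proof.** Suppose that $|V|>0$, and put $\kappa=1/(48K)$. After intersecting $V$ with a suitable short closed interval, we may assume that $\|u-e\|\le\kappa$ on $V$ for a fixed unit vector $e$.

For an interval $I=[a,b]$ with $a<b$ in $V$, put

$$\Delta I=x(b)-x(a),\quad \ell(I)=\|\Delta I\|,\quad H(I)=\langle u(b),\Delta I\rangle,\quad \mu(I)=|V\cap I|.$$

By (iii), $\ell(I)>0$. Call such an interval *steep* if $\langle e,\Delta I\rangle\ge\ell(I)/2$. For $T=\{a_0<\dots<a_N\}\subset V$, put

$$\Lambda(T)=\sum_j\|x(a_j)-x(a_{j-1})\|.$$

This quantity does not decrease when points are added to $T$.

Suppose that $T$ partitions $I$ and that $\|u-v\|\le\eta$ on $V\cap I$. By (ii), each interval $I'$ of the partition has $\langle v,\Delta I'\rangle\ge-\eta\ell(I')$. Hence any selection $I_1,I_2,\dots$ of these intervals satisfies

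$$\sum_j\langle v,\Delta I_j\rangle\le\langle v,\Delta I\rangle+\eta\Lambda(T).\tag{2.1}$$

*Step 1. If no two points of $T$ bound a steep interval, then*

$$\Lambda(T)\le2K\operatorname{diam}x(T).\tag{2.2}$$

Every interval with endpoints in $T$ has $-\kappa\ell\le\langle e,\Delta\rangle<\ell/2$. Thus projection onto the line $e^\perp$ shrinks distances in $x(T)$ by a factor of at most two. List the projected points in their order on this line. The gaps between neighbours add up to at most $\operatorname{diam}x(T)$.

Suppose that $k$ terms of the sum $\Lambda(T)$ exceed $t$. They cut $T$ into $k+1$ blocks. By (i), the projections of points in different blocks are more than $t/(2K)$ apart. The block changes at least $k$ times along our list, so at least $k$ gaps exceed $t/(2K)$. Integration over $t>0$ gives (2.2).

*Step 2. Removing the steep intervals.* Fix an interval $J$ with endpoints in $V$. Let $U$ be the union of the interiors of all steep intervals contained in $J$, and let $Z=(V\cap J)\setminus U$. The set $Z$ is compact. It contains the endpoints of $J$ and of every component of $U$.

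If $T\subset Z$ is finite, no two of its even-indexed points bound a steep interval, since a point of $Z$ lies between them. Apply (2.2) to the even-indexed points and use (i) to restore the others. This gives

$$\Lambda(T)\le2K\cdot2K^2\ell(J)+K\ell(J)\le5K^3\ell(J).\tag{2.3}$$

Now cut $J$ into pieces of length at most $\delta$, and take the least and greatest points of $Z$ in each piece that meets $Z$. By (iii), (2.3) and the uniform continuity of $x$, we obtain $|Z|\le o(1)\ell(J)$ as $\delta\to0$. Hence $|Z|=0$.

*Step 3. The closure $Q$ of each component of $U$ satisfies*

$$H(Q)\ge\kappa\ell(Q).\tag{2.4}$$

Take a compact subinterval of the component and a minimal cover of it by interiors of steep intervals $I_1,\dots,I_N\subset Q$, numbered from left to right. Let $Q'$ be their union, $T$ the set of their endpoints, and $\Sigma=\sum_j\ell(I_j)$.

By minimality, the odd-indexed intervals have disjoint interiors, and so do the even-indexed ones. Each $I_j$ is cut by $T$ into at most three parts. Therefore $\ell(Q')\le\Lambda(T)\le3K\Sigma$. Applying (2.1) with $v=e$ to the odd and even families separately, we get

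$$\Sigma/2\le2\langle e,\Delta Q'\rangle+6K\kappa\Sigma.$$

Thus $\langle e,\Delta Q'\rangle\ge\Sigma/8\ge2\kappa\ell(Q')$. Let the compact subinterval exhaust the component. By continuity the same inequality holds for $Q$, and (2.4) follows from $\|u-e\|\le\kappa$.

*Step 4. Descent.* Call an interval $I$ *good* if $H(I)\ge\kappa\ell(I)$ and $\mu(I)>0$. Steps 2 and 3 show that good intervals exist. Let $\eta(I)=\operatorname{diam}u(V\cap I)$. We claim that every good $I$ contains a good $Q$ with

$$\ell(Q)\le\frac{\ell(I)}2,\qquad \frac{H(Q)}{\mu(Q)}\le\bigl(1+C\eta(I)\bigr)\frac{H(I)}{\mu(I)}.\tag{2.5}$$

In this step $C$ depends only on $K$.

Let $a_1=\min I$. As long as possible, let $a_{i+1}$ be the least point of $V\cap I$ beyond $a_i$ with $\|x(a_{i+1})-x(a_i)\|\ge\ell(I)/4$. By (i), the points $x(a_i)$ are at least $\ell(I)/(4K)$ apart and lie in a set of diameter at most $K\ell(I)$. So there are at most $C$ of them.

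Put $J_i=[a_i,\sup(V\cap[a_i,a_{i+1}))]$, and let the last $J_i$ end at $\max I$. These intervals cover $V\cap I$, and $\operatorname{diam}x(V\cap J_i)\le\ell(I)/2$.

Apply Steps 2 and 3 to each nondegenerate $J_i$. We obtain countably many nonoverlapping intervals $Q$ that satisfy (2.4), with $\ell(Q)\le\ell(I)/2$ and $\sum_Q\mu(Q)=\mu(I)$. The endpoints of finitely many of them, together with those of the $J_i$, form a partition $T$ of $I$. By (2.3) and (i), $\Lambda(T)\le C\ell(I)$. Apply (2.1) with $v=u(\max I)$, and note that $H(Q)\le\langle v,\Delta Q\rangle+\eta(I)\ell(Q)$. This yields

$$\sum_QH(Q)\le H(I)+C\eta(I)\ell(I)\le\bigl(1+C\eta(I)\bigr)H(I).$$

Some $Q$ with $\mu(Q)>0$ therefore satisfies (2.5).

*Step 5.* Iterating (2.5) gives good intervals $I_0\supset I_1\supset\cdots$ with a common point $c\in V$. By (i),

$$\eta(I_k)\le2\Omega_c\bigl(K2^{-k}\ell(I_0)\bigr),$$

and these numbers are summable by (iv). Hence $\kappa\ell(I_k)\le H(I_k)\le C\mu(I_k)\le C|I_k|$ for all $k$. Since $\ell(I_k)\to0$, this contradicts (iii). ■

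### 2.4 Proofs of the Theorems

**Proof of Theorem 2.1.** Suppose that $f$ is not constant on the arc. Passing to a subarc, we may assume that $f(\gamma(0))<c_0<c_1<f(\gamma(1))$.

Replace $f$ by $\max\{f(x),\|x\|^2-C\}$, with $C$ so large that $f$ is unchanged near the arc. The new function is quasiconvex, coercive and locally Lipschitz. For $x$ on the arc and $y,y'$ in a bounded set, it satisfies

$$|f(y')-f(y)|\le C\|y'-y\|\,\omega\bigl(\|y-x\|+\|y'-y\|\bigr).\tag{2.6}$$

For small arguments of $\omega$ this follows from $f'(x)=0$ and Definition 2.2. For the others it follows from the Lipschitz bound.

For $c\in[c_0,c_1]$, let $t(c)$ be the first time at which $f\circ\gamma=c$, and put $x(c)=\gamma(t(c))$. For unit vectors $v$, define

$$h(v,c)=\max_{y\in L_c(f)}\langle v,y\rangle,\qquad P(c)=\int_{\|v\|=1}h(v,c)\,dv.$$

Both $t$ and $P$ are nondecreasing, and only countably many sets $E_c(f)$ have interior points. So we can choose a compact $V\subset(c_0,c_1)$ with $|V|>0$ such that, at each $c\in V$, the function $t$ is continuous, $P$ has a finite derivative, and $E_c(f)$ has empty interior.

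Let $c\in V$. The open convex set $\{f<c\}$ misses a half-plane whose boundary passes through $x(c)$. If $x(c)$ were interior to $L_c(f)$, then $E_c(f)$ would contain a half-disc. Hence $L_c(f)$ has an outer unit normal $u(c)$ at $x(c)$.

Conditions (i), (ii) and (iii) of Lemma 2.2 follow from bounded turning, the nesting of sublevel sets, and (2.6), respectively. It remains to prove (iv), which also implies that $u$ is continuous. Fix $c\in V$; constants may now depend on $c$.

*The curvature of one level line.* Let $d(v)$ be the distance from $x(c)$ to the set of maximizers in $h(v,c)$. Let $\nu(r)$ be the angular measure of $\{v\mid d(v)\le r\}$. Apply (2.6) to a nearest maximizer $y$ and to $y'=y+sv$ with small $s>0$. This gives

$$\liminf_{\varepsilon\to0+}\frac{h(v,c+\varepsilon)-h(v,c)}{\varepsilon}\ge\frac1C\log\Bigl(e+\frac1{d(v)}\Bigr).$$

By Fatou's lemma,

$$\sum_{k\ge1}\nu(2^{-k})\le C\int\log\Bigl(e+\frac1{d(v)}\Bigr)dv\le CP'(c)<\infty.\tag{2.7}$$

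*Comparison of two levels.* Let $c'\in V$, and suppose that $\|x(c')-x(c)\|\le\delta$ with $\delta$ small. Then $|P(c')-P(c)|\le C|c'-c|\le C\delta$. The function $h(\cdot,c')-h(\cdot,c)$ has constant sign and a uniformly bounded Lipschitz constant, so its maximum modulus is at most $C\delta^{1/2}$. Writing $u=u(c)$ and $v=u(c')$, we conclude that

$$h(v,c)-\langle v,x(c)\rangle\le\varepsilon:=C\delta^{1/2}.$$

Let $\varphi$ be the angle between $u$ and $v$, and assume that $\varphi>0$. Both sublevel sets contain a fixed disc about $\gamma(0)$. Hence $\langle u+v,x(c)-\gamma(0)\rangle$ is bounded below by a positive constant. Thus $\varphi$ stays away from $\pi$, and $\varphi\le C\sin\varphi$.

A unit vector $v'$ in the middle third of this angle has the form $\lambda_1u+\lambda_2v$ with $0<\lambda_2\le2\lambda_1$. Let $y$ be a maximizer in $h(v',c)$, and put $q=y-x(c)$. Then

$$\langle u,q\rangle\le0,\qquad\langle v,q\rangle\le\varepsilon,\qquad\langle v',q\rangle\ge0.$$

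It follows that $|\langle u,q\rangle|\le2\varepsilon$ and $|\langle v,q\rangle|\le\varepsilon$, so $\|q\|\le3\varepsilon/\sin\varphi$. Therefore either $\sin\varphi\le3\varepsilon\delta^{-1/4}$, or $\nu(\delta^{1/4})\ge\varphi/3$. We have shown that

$$\Omega_c(\delta)\le3\nu(\delta^{1/4})+C\delta^{1/4}.$$

Together with (2.7), this proves (iv). Lemma 2.2 gives $|V|=0$, a contradiction. ■

**Proof of Theorem 2.2.** *Necessity* follows from Lemma 2.1.

*Sufficiency.* Suppose that (1.2) holds and that $f(x)<f(z)$ for some $x\in D$. Join $x$ to $z$ in $D$ by an arc of bounded turning, and stop it when $f$ first reaches $f(z)$. By Lemma 2.1 and continuity, $f'=0$ on the resulting arc. This contradicts Theorem 2.1. ■

## 3 SHARPNESS OF THE GLOBAL MINIMALITY CONDITION

### 3.1 Statement of the Counterexamples

We construct coercive quasiconvex functions $f$ and arcs $D=\gamma([0,1])$ such that

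$$f(\gamma(c))=c,\qquad f'(\gamma(c))=0,\qquad 0\le c\le1.\tag{3.1}$$

Then every point of $D$ satisfies (1.2), including the maximizer of $f$ over $D$, but only $\gamma(0)$ solves (1.1).

**Theorem 3.1** For every $0<p<1$ there are a coercive quasiconvex function $f:R^2\to R$ of class $C^1_p$ and an arc of bounded turning that satisfy (3.1).

**Theorem 3.2** There is $\alpha>0$ such that, for every $n\ge2$, (3.1) holds for some arc in $R^n$ and some coercive quasiconvex function with a locally $\alpha$-Hölder gradient. For $n\ge3$ the arc can be taken of bounded turning.

### 3.2 Preliminary Results for the Construction

We describe level lines as graphs $\rho=\Phi(\theta,c)$ that are concave in $\theta$ and increasing in $c$. A large value of $\partial_c\Phi$ corresponds to a small gradient. The first lemma makes $\partial_c\Phi$ large along any path that moves quickly in the $\theta$ direction.

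**Definition 3.1** Let $N,S\ge1$. An *$(N,S)$-zigzag* is a continuous piecewise linear function $\psi:[0,1]\to[-1,1]$ with at most $N$ pieces, such that $|\psi'|\ge S^2$ outside a set of measure at most $1/S$. By the graph of $\psi$ we mean $\{(\psi(c),c)\mid0\le c\le1\}$.

**Lemma 3.1** For every $(N,S)$-zigzag $\psi$ there is a function $v(\theta,c)$ on $R^2$ with the following properties, where $C$ is an absolute constant.

(a) It is concave and $C$-Lipschitz in $\theta$.

(b) $|v(0,c)|\le C$, $|v(\theta,c)-v(\theta,c')|\le C$, and $0\le\partial_cv\le8S$.

(c) $\partial_cv\ge S$ within distance $1/(72NS)$ of the graph of $\psi$.

**Proof.** Put $M=\lceil NS\rceil$, $\sigma=S/M$, $c_j=j/M$, $\theta_j=\psi(c_j)$ and $T_j=\psi([c_{j-1},c_j])$. Call $j\in\{1,\dots,M\}$ *fast* if $j\ge2$ and $[c_{j-2},c_j]$ lies in one piece on which $|\psi'|\ge S^2$. Call the other indices *slow*. There are at most $2N+M/S\le3M/S$ slow indices.

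Define concave functions on $[-2,2]$, starting with $w_0=0$. For slow $j$, put $w_j=w_{j-1}$. For fast $j$, let $w_j$ be the least concave majorant of $w_{j-1}+\sigma\mathbf 1_{T_j}$. Then $0\le w_j-w_{j-1}\le\sigma$, and for fast $j$ the difference equals $\sigma$ on $T_j$.

Each $w_j$ vanishes at $\pm2$ and is affine on $[-2,-1]$ and on $[1,2]$. Hence all $w_j$ are Lipschitz with constant $L=\max\{w_M(-1),w_M(1)\}$, and

$$L^2\le\int_{-2}^2(w_M')^2.\tag{3.2}$$

Let $j$ be fast, and let $\nu_j=-w_j''$, a nonnegative measure. Outside $T_j$, the function $w_j$ is locally affine wherever $w_j>w_{j-1}$. Integration by parts gives

$$\int(w_j')^2-\int(w_{j-1}')^2\le2\int(w_j'-w_{j-1}')w_j'=2\sigma\nu_j(T_j).\tag{3.3}$$

Suppose that $\psi$ increases on the piece in question; the other case is symmetric. Put $b_i=w_i'(\theta_i+)$. Since $w_{j-2}\le w_j\le w_{j-2}+2\sigma$ and $\theta_{j-1}-\theta_{j-2}\ge S\sigma$, concavity gives

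$$w_j'(\theta_{j-1}-)\le\frac{w_j(\theta_{j-1})-w_j(\theta_{j-2})}{\theta_{j-1}-\theta_{j-2}}\le b_{j-2}+\frac2S.$$

Thus $\nu_j(T_j)\le b_{j-2}-b_j+2/S$. Over the fast indices of one piece, the differences $b_{j-2}-b_j$ telescope to at most $4L$. From (3.2) and (3.3),

$$L^2\le2\sigma(4LN+2M/S)\le8L+4,$$

so $L\le9$.

Extend each $w_j$ by $-9(|\theta|-2)$ for $|\theta|\ge2$. Let $W_j$ be $w_j$ plus $\sigma$ times the number of slow indices up to $j$. These functions are concave and $9$-Lipschitz. They satisfy $0\le W_j-W_{j-1}\le\sigma$, with equality on the right on $T_j$, and $W_M-W_0\le21$.

Put $W(\cdot,c_j)=W_j$, interpolate linearly in $c$, and keep $W$ constant in $c$ for $c\le0$ and for $c\ge1$. Define

$$v(\theta,c)=2M\int_{c-2/M}^{c+2/M}W(\theta,s)\,ds.$$

Properties (a) and (b) follow directly. Suppose that $(\theta,c)$ is within $1/(72NS)\le1/(36M)$ of $(\psi(c'),c')$, where $c'\in[c_{j-1},c_j]$. Then

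$$\partial_cv(\theta,c)\ge2M(W_j-W_{j-1})(\theta)\ge2M\Bigl(\sigma-\frac{18}{36M}\Bigr)\ge S.\qquad■$$

We now combine such functions. Fix $0<\varepsilon<1$. Suppose that $\psi_k$, $k\ge0$, are $(N_k,S_k)$-zigzags converging to $\psi$, with

$$N_{k+1}\ge N_k,\quad S_{k+1}\ge2S_k,\quad\|\psi-\psi_k\|_\infty\le r_k:=\frac1{144N_kS_k}.\tag{3.4}$$

Put $A_k=S_k^{1-\varepsilon}$. Define a nondecreasing function $m$ by

$$m(d)=1/A_k\quad\text{for }r_{k+1}/2<d\le r_k/2,$$

with $m(0)=0$ and $m(d)=1$ for $d>r_0/2$.

**Lemma 3.2** Under (3.4) there are $\beta>0$, a planar arc $\gamma$ with first coordinate $\psi$, and for every $n\ge2$ a coercive quasiconvex $C^1$ function $f$ on $R^2\times R^{n-2}$, such that:

(a) $f(\gamma(c),y)=c$ and $f'(\gamma(c),y)=0$ for $0\le c\le1$ and $\|y\|\le1$.

(b) On each bounded set, $f'$ has modulus of continuity $C\bigl(m(Cs^\beta)+s^{1/2}\bigr)$.

(c) For $0\le c_1\le c_2\le c_3\le1$ and $\ell=\|\gamma(c_3)-\gamma(c_1)\|$,

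$$\|\gamma(c_2)-\gamma(c_1)\|\le C\bigl(|\psi(c_2)-\psi(c_1)|+\ell\bigr),\qquad c_3-c_1\le C\,m(c_3-c_1)\,\ell.$$

**Proof.** Let $G$ be the graph of $\psi$, and let $d=\min\{1,\operatorname{dist}(\cdot,G)\}$. Take $v_k$ from Lemma 3.1 for $\psi_k$, and put

$$w=\sum_kS_k^{-\varepsilon}v_k.$$

This function is concave and Lipschitz in $\theta$, and nondecreasing in $c$. It is uniformly Hölder continuous in $c$, because

$$\sum_kS_k^{-\varepsilon}\min\{1,S_ks\}\le s^{\varepsilon/2}\sum_kS_k^{-\varepsilon/2}.$$

Within distance $r_k$ of $G$, we have $\partial_cw\ge A_k$ in the sense of distributions.

*Smoothing outside $G$.* For $j\ge0$, choose smooth $\chi_j:R^2\to[0,1]$, equal to $1$ where $2^{-j-1}\le d\le2^{-j}$ and to $0$ outside $\{2^{-j-2}<d<2^{-j+1}\}$, with derivatives of order $i\le2$ bounded by $C2^{ij}$. Put $\delta_j=\delta_04^{-j}$, with $\delta_0$ so small that the first and second derivatives of all $\delta_j\chi_j$ are at most $1/2$ in modulus.

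Let $\tilde w_j$ be a mollification of $w$ with radius at most $2^{-j-2}$, such that $|\tilde w_j-w|\le\delta_j/4$. By Hölder continuity, the radius can be taken to be at least $2^{-C(j+1)}$. Put

$$g_j=\tilde w_j+\delta_j(1-2\chi_j)+2c-\theta^2.$$

Each $g_j$ is concave in $\theta$, with $|\partial_\theta g_j+2\theta|\le C$ and $\partial_cg_j\ge1+\partial_c\tilde w_j$.

Let $\xi_j$ be independent random variables with a common smooth density supported in $[-1/2,1/2]$. Define the regularized minimum

$$\Phi=\mathbb E\,\inf_{j\ge0}(g_j+\delta_j\xi_j).$$

The $g_j$ are equicontinuous on bounded sets, so $\Phi$ is continuous. It is concave in $\theta$, and $\Phi+\theta^2$ is Lipschitz in $\theta$ uniformly in $c$. Moreover, $\Phi-c$ is nondecreasing in $c$.

A term with $\chi_j=0$ exceeds $w+2c-\theta^2$, while a term with $\chi_j=1$ is smaller than this quantity. Hence, near a point outside $G$, only the indices with $2^{-j-2}\le d\le2^{-j+1}$ matter. There are at most four of them.

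As a function of the corresponding values $g_j$, the expectation is a smooth mollification of their minimum. Its gradient is a probability vector, and its second derivatives are at most $Cd^{-2}$. For these indices, $\tilde w_j$ uses only points within $2d$ of $G$ when $d<1$. Consequently $\Phi$ is smooth outside $G$, and there is $B\ge1$ such that on bounded sets

$$\partial_c\Phi\ge1/m(d),\qquad\|\Phi''\|\le Cd^{-B}.\tag{3.5}$$

*The planar function.* Define $F$ by $\Phi(\theta,F(\theta,\rho))=\rho$, and put $\gamma(c)=(\psi(c),\Phi(\psi(c),c))$. Then $F$ is locally Lipschitz and $F(\gamma(c))=c$. Outside the arc,

$$F'(\theta,\rho)=X(\theta,F(\theta,\rho)),\qquad\text{where }X=\frac{(-\partial_\theta\Phi,\,1)}{\partial_c\Phi}.\tag{3.6}$$

Set $X=0$ on $G$. By (3.5), on bounded sets $\|X\|\le Cm(d)$, and $\|X'\|\le Cd^{-B}$ outside $G$.

Put $\beta=1/(2B)$, and consider two points at distance $s\le1$. If one has $d\le2s^\beta$, the values of $X$ differ by at most $Cm(3s^\beta)$. Otherwise $d\ge s^\beta$ on the segment between them, and the values differ by at most $Cs^{1/2}$. In particular, $X$ is continuous.

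The arc meets each level set of $F$ in at most one point. By the coarea formula, $F'=0$ almost everywhere on the arc with respect to area. Thus (3.6) holds almost everywhere and has a continuous right side. Therefore $F\in C^1$, (3.6) holds everywhere, and $F'$ has the modulus in (b).

To prove (c), write $\gamma(c_i)=(\theta_i,\rho_i)$. The first inequality follows from $\Phi(\theta_2,c_1)\le\rho_2\le\Phi(\theta_2,c_3)$ and the Lipschitz bound in $\theta$. For the second, consider the vertical segment over $\theta_1$ between the levels $c_1$ and $c_3$. Its length is at most $C\ell$, and $\partial_\rho F\le m(c_3-c_1)$ on it.

*Coercivity.* Put

$$b(\rho,y)=\rho+\bigl(\max\{0,\rho^2+\|y\|^2-C_0\}\bigr)^3,\qquad f(\theta,\rho,y)=F(\theta,b(\rho,y)).$$

The function $b$ is convex, coercive and of class $C^2$. Hence the sets $L_c(f)=\{b(\rho,y)\le\Phi(\theta,c)\}$ are convex and bounded, and (b) holds. For large $C_0$, so does (a). ■

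### 3.3 A Critical Arc of Bounded Turning in the Plane

For a continuous function $\phi$ on a closed interval $I$, define

$$\operatorname{fold}(\phi,I)=\max_{c_1\le c_2\le c_3\text{ in }I}\operatorname{dist}\bigl(\phi(c_2),\operatorname{conv}\{\phi(c_1),\phi(c_3)\}\bigr).$$

This number vanishes for monotone $\phi$. It changes by at most $2\delta$ when $\phi$ is changed by at most $\delta$.

We shall need zigzags of slope $S^2$ whose folds are of size roughly $S|I|$. Building them takes roughly $S$ successive scales, and this accounts for the logarithm.

**Proof of Theorem 3.1.** Choose $\varepsilon>0$ with $p(1+\varepsilon)<1-\varepsilon$. Put $S_k=2^k$, so that $A_k=2^{(1-\varepsilon)k}$.

We construct $\psi_k$ together with a partition of $[0,1]$ into *ramps*, where the slope is $\pm4^k$, and *flats*, where it is zero. No two ramps will be adjacent. Each piece will have length at least $\lambda_k$, and the flats will have total length at most $2^{-k}$. We put $N_k=1/\lambda_k$ and define $r_k$ by (3.4). Start with $\psi_0=0$ and $\lambda_0=1$.

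*Construction of $\psi_{k+1}$.* Put

$$\tau=r_k4^{-k-1},\qquad q=\frac{A_k}{8\cdot4^{k+1}},\qquad l=\Bigl\lceil\frac{k+1}q\Bigr\rceil.$$

Cut every piece of $\psi_k$ into cells with lengths in $[\tau/2,\tau]$. In a cell of a ramp, concentrate the whole increment of $\psi_k$ linearly on the middle quarter, leaving a flat on each side. The other cells remain flats. Call the resulting function $\phi_0$.

Obtain $\phi_{i+1}$ from $\phi_i$ as follows. Cut each flat $J$ into three equal flats separated by two ramps of length $q|J|$, with slopes $4^{k+1}$ and $-4^{k+1}$. The outer flats keep their value, and the middle one rises by $A_k|J|/8$. The new flats have lengths between $|J|/4$ and $|J|/3$.

Put $\psi_{k+1}=\phi_l$ and $\lambda_{k+1}=q4^{-l}\tau/8$. Every piece has length at least $\lambda_{k+1}$. The flats have total length at most $(1-2q)^l\le2^{-k-1}$, as required.

On every flat $J$ of $\phi_i$ we have

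$$0\le\phi_l-\phi_i\le A_k\min\{|J|/4,\ \operatorname{dist}(\cdot,\partial J)\}.\tag{3.7}$$

The bound $A_k|J|/4$ follows by summing a geometric series. A point within $|J|/4$ of $\partial J$ lies in an outer flat, on which $\phi_{i+1}=\phi_i$. So the other bound follows by downward induction on $i$.

In particular,

$$\|\psi_{k+1}-\psi_k\|_\infty\le2\cdot4^k\tau=r_k/2.\tag{3.8}$$

Since $r_{k+1}\le r_k/2$, the $\psi_k$ are $(N_k,S_k)$-zigzags and their limit $\psi$ satisfies (3.4). Take $f$ and $\gamma$ from Lemma 3.2 with $n=2$. They satisfy (3.1).

*Smoothness.* We have $l\le C(k+1)2^{(1+\varepsilon)k}$. The recursion for $\lambda_k$ therefore gives

$$\log(1/r_{k+1})\le C(k+1)2^{(1+\varepsilon)k}.$$

By the choice of $\varepsilon$, it follows that $m(d)\le C\omega(d)^p$. Lemma 3.2(b) shows that $f\in C^1_p$.

*Bounded turning.* We prove by induction that

$$\operatorname{fold}(\psi_k,I)\le(2A_k+4k)|I|\quad\text{for every }I\subset[0,1].\tag{3.9}$$

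This is clear for $k=0$. If $|I|\ge4^k\tau$, the step from $k$ to $k+1$ follows from (3.8).

Let $|I|<4^k\tau$. Then $|I|<\lambda_k$, so $I$ overlaps at most one ramp of $\psi_k$, and $\phi_0$ is monotone on $I$. We use the following consequence of (3.7). If $\phi_i$ is monotone on $I$, and $I$ lies in no flat of $\phi_i$, then $|\phi_l-\phi_i|\le A_k|I|$ on $I$, and so

$$\operatorname{fold}(\phi_l,I)\le2A_k|I|.\tag{3.10}$$

This settles the case where $I$ lies in no flat of $\phi_0$. Otherwise, take the largest $i$ for which $I$ lies in a flat $J$ of $\phi_i$. If $i=l$, the fold is zero. If $|I|\ge|J|/4$, then (3.10) follows from (3.7). In the remaining case, $I$ meets at most one of the two new ramps in $J$, and the preceding observation applies to $\phi_{i+1}$. This proves (3.9).

For $r_{k+1}/2<|I|\le r_k/2$, we now obtain

$$\operatorname{fold}(\psi,I)\le\operatorname{fold}(\psi_{k+1},I)+2r_{k+1}\le CA_k|I|=C|I|/m(|I|).$$

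The final bound also holds for $|I|>r_0/2$, since $\psi$ is bounded. Take $I=[c_1,c_3]$. The second inequality in Lemma 3.2(c) gives $\operatorname{fold}(\psi,I)\le C\ell$, hence $|\psi(c_2)-\psi(c_1)|\le C\ell$ for all $c_2\in I$. The first inequality then gives $\operatorname{diam}\gamma(I)\le C\ell$. ■

### 3.4 Critical Arcs with a Hölder Continuous Gradient

**Proof of Theorem 3.2.** Put $j_k=4^{k+3}$ for $k\ge0$. We define planar polygons $\zeta_j$, affine on each of $4^j$ equal parameter intervals, starting with $\zeta_0(c)=(c,0)$. If $j_k<j\le3j_k$ for some $k$, cut each edge of $\zeta_{j-1}$ into four equal edges without changing the curve. Otherwise, replace each edge by the four edges of the von Koch generator, with the tooth on the left.

On the left of each edge, erect the isosceles triangle with base angles $30^\circ$. Under either operation, the four new triangles lie in the old one. Nonconsecutive ones are disjoint. Consecutive ones meet only at a common vertex, where they are separated by an angle of at least $60^\circ$. Hence the polygons converge to an arc $\zeta=(\psi,\bar\psi)$ in $[0,1]^2$.

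As in [12], this arc is of bounded turning. Indeed, for two of its points $x,y$, take the smallest triangle of the construction whose subarc contains both. If they lie in nonconsecutive subtriangles, then $\|x-y\|$ is comparable to its diameter. Otherwise, the common vertex $o$ of their subtriangles satisfies $\|x-o\|+\|y-o\|\le C\|x-y\|$. If $x\ne o$, consider the smallest triangle with vertex $o$ whose subarc contains $x$. The point $x$ lies in a subtriangle not containing $o$, so the subarc from $o$ to $x$ has diameter at most $C\|x-o\|$. The same holds for $y$.

Let $\psi_k$ be the first coordinate of $\zeta_{j_k}$, and put $N_k=4^{j_k}$ and $S_k=2^{j_k/40}$. At least $j_k/4$ of the first $j_k$ operations are of Koch type, and all edge directions are multiples of $60^\circ$. Therefore

$$|\psi_k'|\ge\tfrac12(4/3)^{j_k/4}\ge S_k^2.$$

Since $\zeta_{j_k}=\zeta_{3j_k}$, we also have $\|\psi-\psi_k\|_\infty\le27^{-j_k}\le r_k$. Thus (3.4) holds.

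Apply Lemma 3.2 with $\varepsilon=1/2$. Here $A_k=2^{j_k/80}$ and $r_{k+1}/2\ge2^{-9j_k}$, so $m(d)\le Cd^{1/720}$. By part (b), $f'$ is locally Hölder continuous, with an exponent independent of $n$. For $n=2$, the arc $\gamma$ proves the assertion.

For $n\ge3$, use the arc $c\mapsto(\gamma(c),\bar\psi(c),0,\dots,0)$. It satisfies (3.1) by part (a). On any subarc, bounded turning of $\zeta$ bounds the oscillations of $\psi$ and $\bar\psi$ by a constant times the distance between the endpoints. The first inequality in part (c) bounds the remaining coordinate in the same way. ■

## Conclusion

For coercive quasiconvex objectives of class $C^1_p$, the gradient hypothesis of Enkhbat and Ibaraki can be removed on all closed planar sets of bounded turning exactly when $p\ge1$. Neither bounded turning nor the restriction to the plane can simply be omitted. Two questions are left open: whether continuity of the gradient alone suffices on the von Koch curve, and which Hölder exponents admit a counterexample of bounded turning in $R^3$.

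## References

[1] Bates, S.M., Toward a Precise Smoothness Hypothesis in Sard's Theorem, *Proceedings of the American Mathematical Society*, 117, pp.279-283, 1993.

[2] Bourgain, J., Korobkov, M.V. and Kristensen, J., On the Morse–Sard Property and Level Sets of Sobolev and BV Functions, *Revista Matemática Iberoamericana*, 29, pp.1-23, 2013.

[3] Dietrich, H., Global Optimization Conditions for Certain Nonconvex Minimization Problems, *Journal of Global Optimization*, 5, pp.359-370, 1994.

[4] Enkhbat, R. and Ibaraki, T., On the Maximization and Minimization of a Quasiconvex Function, Technical Report 2001-005, Department of Applied Mathematics and Physics, *Kyoto University*, 2001.

[5] Hrušák, M., Mátrai, T., Nekvinda, A., Vlasák, V. and Zindulka, O., Properties of Functions with Monotone Graphs, *Acta Mathematica Hungarica*, 142, pp.1-30, 2014.

[6] Mackay, J.M., Existence of Quasi-Arcs, *Proceedings of the American Mathematical Society*, 136, pp.3975-3981, 2008.

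[7] Manselli, P. and Pucci, C., Maximum Length of Steepest Descent Curves for Quasi-Convex Functions, *Geometriae Dedicata*, 38, pp.211-227, 1991.

[8] Morse, A.P., The Behavior of a Function on Its Critical Set, *Annals of Mathematics*, 40, pp.62-70, 1939.

[9] Norton, A., A Critical Set with Nonnull Image Has Large Hausdorff Dimension, *Transactions of the American Mathematical Society*, 296, pp.367-376, 1986.

[10] Norton, A., Functions Not Constant on Fractal Quasi-Arcs of Critical Points, *Proceedings of the American Mathematical Society*, 106, pp.397-405, 1989.

[11] Richberg, R., Stetige streng pseudokonvexe Funktionen, *Mathematische Annalen*, 175, pp.257-286, 1968.

[12] Rohde, S., Quasicircles Modulo Bilipschitz Maps, *Revista Matemática Iberoamericana*, 17, pp.643-659, 2001.

[13] Tukia, P., Spaces and Arcs of Bounded Turning, *Michigan Mathematical Journal*, 43, pp.559-584, 1996.

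[14] Whitney, H., A Function Not Constant on a Connected Set of Critical Points, *Duke Mathematical Journal*, 1, pp.514-517, 1935.
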